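\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\noindent
{\Large\bf Extremal $U$-empirical tests of symmetry of growing order, and their singular and absolutely continuous limit laws}

\bigskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\it\small Abstract. We study the symmetry tests of Nikitin and Ahsanullah when their order $k$ tends to infinity with the sample size $n$, and $k/n\to p$. Under a continuous symmetric law the integral statistic is asymptotically normal only for $p=0$. For $0<p<1$ its limit law has no atoms. This law is singular if $p\ge 3/4$ or if $1/(1-p)$ is a Pisot number, in particular for $k\sim n/2$. It is absolutely continuous for all $p<3/4$ outside a set of Hausdorff dimension zero. We also find the limit laws under local shifts of the uniform density and of symmetric densities with finite Fisher information.}

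\section{Introduction}

\noindent Characterizations were first used for testing symmetry by Baringhaus and Henze \cite{bh}. Let $X_1,\dots,X_n$ be i.i.d.\ rv's with a continuous df $F$, and consider the hypothesis
$$H_0:\ F(x)+F(-x)=1\quad\mbox{for all } x\in R^1 .$$
Ahsanullah \cite{ahs} proved the following statement.

\smallskip
{\it For any $k\ge2$, an absolutely continuous df $F$ satisfies $H_0$ iff the rv's $|\min(X_1,\dots,X_k)|$ and $|\max(X_1,\dots,X_k)|$ have the same law.}
\smallskip

Nikitin and Ahsanullah \cite{na} derived from it two tests of each {\it order} $k$. For $S\subset\{1,\dots,n\}$ put
$$\Xi(S,t)={\bf 1}\{|\min_{i\in S}X_i|<t\}-{\bf 1}\{|\max_{i\in S}X_i|<t\}.$$
Their integral statistic and the $U$-empirical form of their Kolmogorov-type statistic are
$$
I_n^{(k+1)}=\frac1n\binom{n-1}{k}^{-1}\sum_{l=1}^n\ \sum_{|S|=k,\ l\notin S}\Xi(S,|X_l|),\qquad
D_n^{(k)}=\sup_t\binom nk^{-1}\Big|\sum_{|S|=k}\Xi(S,t)\Big|.
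$$
For fixed $k$ the first one is asymptotically normal. Local Bahadur efficiencies for small $k$ were calculated in \cite{na}, where it is presumed that they get worse as the order increases. The later papers \cite{mo}, \cite{bmno} and the survey \cite{nik} also deal with kernels of fixed degree.

However, the characterization is valid for every $k$, and the statistics make sense up to $k=n-1$. We ask {\it what their distributions become when the order grows with the sample size.} Throughout the paper
\begin{equation}\label{regime}
k=k_n\le n-1,\qquad k\to\infty,\qquad k/n\to p,\qquad q=1-p .
\end{equation}

For $p=0$ the integral statistic remains asymptotically normal, as the general theory of $U$-statistics of growing degree suggests, see \cite{dr}, \cite{pcm}. Non-normal limits are known for other kernels of high degree, e.g.\ for elementary symmetric polynomials \cite{eh}. In our case, for $p>0$ the null limit of $nI_n^{(k+1)}$ turns out to be
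\begin{equation}\label{W}
W_q=\sum_{i=0}^\infty\big(q^{b_i}-q^{a_i}\big),
\end{equation}
where $a_i$ and $b_i$ count the pluses and the minuses among the first $i$ of a sequence of independent fair signs, and $0^0=1$. Our main result, Theorems \ref{sing} and \ref{ac}, describes the nature of this law.

\smallskip
{\it Let $0<q<1$. The law of $W_q$ is continuous singular if $q\le1/4$ or if $1/q$ is a Pisot number. It is absolutely continuous for all $q>1/4$ outside a set of Hausdorff dimension zero.}
\smallskip

Recall that a Pisot number is a real algebraic integer greater than one whose other conjugates lie inside the unit circle; the integers $2,3,\dots$ are examples. Thus the test which compares the minima and maxima of all half-samples has a limiting null df which is continuous and has zero derivative almost everywhere. The case $p>0$ also has a statistical meaning. In Section 5 we show that among the orders (\ref{regime}) only those with $p>0$ let the integral test detect shifts of the uniform law of the smallest possible order $1/n$.

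The closest result known to us is due to Lindner and Sato \cite{ls}. Up to an additive constant, each of the series $\sum q^{b_i}$ and $\sum q^{a_i}$ has one of the laws studied by them, and they proved its singularity for $q<1/4$ and for Pisot $1/q$. That law is an infinite convolution. In (\ref{W}) the two series are built from the same signs, and the law of their difference is not determined by their separate laws. Our singularity proof adapts the method of Erd\H{o}s \cite{erd}, used also in \cite{ls}. For absolute continuity we follow the plan of Shmerkin \cite{shm}, who convolves a measure of full dimension with a measure having power Fourier decay, and the conditioning on blocks from Saglietti, Shmerkin and Solomyak \cite{sss}. The new difficulty is the interaction of the two series, which exchange the dominant role infinitely often.

We finish the Introduction by stating the special cases of the results of \cite{sss} that will be needed. Take finitely many finitely supported laws $P_j$ on the line, not all degenerate. Let $\omega=(\omega_m)_{m\ge0}$ be i.i.d.\ indices, each index having positive probability. Given $\omega$, let $Z_m$ be independent with the laws $P_{\omega_m}$, and let $\eta^\omega$ be the conditional law of $\sum_{m\ge0}\lambda^mZ_m$, $0<\lambda<1$. Denote by $\Delta_n(\omega)$ the least distance between the sums $\sum_{m<n}\lambda^my_m$ corresponding to two different strings with $y_m\in{\rm supp}\,P_{\omega_m}$; it is zero if there is only one string. The letter $H$ stands for Shannon entropy.

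\smallskip
(A) (\cite[Theorems 1.2, 1.3]{sss}, extending Hochman \cite{hoch}.) {\it Suppose that $n^{-1}\ln\Delta_n$ does not tend to $-\infty$ in probability. Then for a.e.\ $\omega$ and $\eta^\omega$-a.e.\ $x$
$$\lim_{r\to0}\frac{\ln\eta^\omega[x-r,x+r]}{\ln r}=\min\Big\{1,\frac{H(Z_0\,|\,\omega_0)}{\ln(1/\lambda)}\Big\}.$$}

(B) (\cite[Theorem 1.5]{sss}.) {\it There is a Borel set $\cal G$ of pairs $(\omega,\lambda)$ with two properties. For a.e.\ $\omega$ the set $\{\lambda:(\omega,\lambda)\notin{\cal G}\}$ has Hausdorff dimension zero. For $(\omega,\lambda)\in\cal G$ the characteristic function of $\eta^\omega$ is $O(|\xi|^{-c})$ as $|\xi|\to\infty$, with some $c>0$.}

\section{Limiting distributions of the statistics of growing order}

\noindent Arrange the observations by decreasing absolute value, and let $\varepsilon_1,\dots,\varepsilon_n$ be their signs. Under $H_0$ these are independent fair signs, independent of the ordered absolute values. Let $a_i$ and $b_i$ be the numbers of pluses and minuses among $\varepsilon_1,\dots,\varepsilon_i$. For integer $0\le x\le N$ put
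$$u_N(x)=\binom{N-x}{k}\Big/\binom Nk,\qquad w_N(x)=u_N(x)+u_N(N-x).$$

Let $t>0$. Suppose that among $N$ given numbers exactly $a$ are $\ge t$ and exactly $b$ are $\le-t$. A subset satisfies $|\min|<t$ iff it avoids the latter group and is not contained in the former. There are $\binom{N-b}k-\binom ak$ such subsets of size $k$, and likewise $\binom{N-a}k-\binom bk$ subsets with $|\max|<t$. So the average of $\Xi(S,t)$ equals $w_N(b)-w_N(a)$, and a.s.
\begin{equation}\label{repr}
nI_n^{(k+1)}=\sum_{i=0}^{n-1}\big(w_{n-1}(b_i)-w_{n-1}(a_i)\big),\qquad
D_n^{(k)}=\max_{0\le i\le n}|w_n(b_i)-w_n(a_i)| .
\end{equation}

\begin{theorem}\label{lim}
Assume $H_0$ and (\ref{regime}), and let $B$ be a standard Brownian motion. If $p=0$, then
\begin{equation}\label{lim0}
\Big(\sqrt{nk}\,I_n^{(k+1)},\ \sqrt{n/k}\,D_n^{(k)}\Big)\dto\Big(\int_0^\infty e^{-t/2}B(t)\,dt,\ \sup_{t\ge0}e^{-t/2}|B(t)|\Big),
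\end{equation}
and the first component of the limit is $N(0,4)$. If $0<p\le1$, then
\begin{equation}\label{limp}
\Big(nI_n^{(k+1)},\ D_n^{(k)}\Big)\dto\Big(W_q,\ \max_{i\ge0}|q^{b_i}-q^{a_i}|\Big).
\end{equation}
The rv $W_q$ is symmetric, has variance $(6+2q)/(1-q^2)$, and is not normal.
\end{theorem}

\begin{proof}
With Section 5 in mind, we allow the fair signs to be preceded by a non-random number $\nu$ of pluses. Under $H_0$ we have $\nu=0$. Write $r=n/k$, let $N$ be $n-1$ or $n$, and put $z_i=w_N(b_i)-w_N(a_i)$. The estimates below hold for large $n$.

Let $p=0$ and $\nu/\sqrt r\to h\ge0$. We prove (\ref{lim0}) with $B(t)+h$ in place of $B(t)$. We have
$$v(x):=u_N(x)-u_N(x+1)=\frac kN\prod_{j=0}^{x-1}\Big(1-\frac{k-1}{N-1-j}\Big)_+\le\frac2r\,e^{-x/(2r)},$$
and $w_N(x)-w_N(x+1)=v(x)-v(N-1-x)$. If $x\le3n/4$, then $N-1-x\ge n/5\ge x/4$. Hence $rv(N-1-x)\le2e^{-k/10}$ for such $x$, and
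\begin{equation}\label{incr}
|w_N(x)-w_N(x+1)|\le\frac2r\,e^{-x/(8r)},\qquad x\le3n/4 .
\end{equation}

Fix an integer $T\ge1$. The product formula gives $r(w_N(x)-w_N(x+1))=e^{-x/r}+o(1)$ uniformly in $x\le Tr$. Since $a_i$ and $b_i$ equal $i/2+o_P(r)$ uniformly in $i\le Tr$, we obtain, uniformly in this range,
$$\sqrt r\,z_i=\frac{a_i-b_i}{\sqrt r}\,\big(e^{-i/(2r)}+o_P(1)\big).$$
By Donsker's theorem, $r^{-1/2}\sum_{i\le Tr}z_i$ and $\sqrt r\max_{i\le Tr}|z_i|$ converge jointly to the integral of $e^{-t/2}(B(t)+h)$ over $[0,T]$ and to the maximum of its modulus there. The first $\nu=o(r)$ values $\sqrt r z_i$ are bounded by $h+o_P(1)$ and affect neither limit.

With probability tending to one, $\min(a_i,b_i)\ge i/4$ for all $i\ge r$. On this event $\Omega_n$, by (\ref{incr}), $|z_i|\le2r^{-1}|a_i-b_i|e^{-i/(32r)}$ for $r\le i\le N$. Doob's inequality gives $\EE\max_{i\le(j+1)r}|a_i-b_i|\le\nu+2\sqrt{(j+1)r}$. Therefore, with $z_i=0$ for $i>N$,
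\begin{equation}\label{tail}
\EE\,{\bf 1}_{\Omega_n}\sum_{j\ge T}\ \max_{jr\le i<(j+1)r}\sqrt r\,|z_i|\le C\sum_{j\ge T}\sqrt j\,e^{-j/32}.
\end{equation}
This controls the omitted parts of both the sum and the maximum, and we let $T\to\infty$. Finally, $\int_0^\infty e^{-t/2}B(t)dt=2\int_0^\infty e^{-t/2}dB(t)$ has variance 4.

Now let $p>0$, let $\nu$ be fixed, and use one infinite sequence of signs for all $n$. For fixed $x$ we have $w_N(x)\to q^x$. Since $u_N(x)\le e^{-x/r}$, we also have $w_N(x)\le2e^{-px/8}$ for $x\le3n/4$. Almost surely $i/4\le a_i,b_i\le3i/4$ for all large $i$. So (\ref{limp}) follows from (\ref{repr}) by dominated convergence. Moreover, the series (\ref{W}) computed with $\nu$ initial pluses satisfies
\begin{equation}\label{run}
W_q^{(\nu)}=\sum_{i<\nu}(1-q^i)+\sum_{i\ge0}\big(q^{b_i}-q^{\nu+a_i}\big)\ge\nu-1/p+W_q,
\end{equation}
where $a_i$, $b_i$ and $W_q$ now refer to the fair signs that follow. The symmetry of $W_q$ is obvious. Together with (\ref{run}) it yields $\PP(W_q\ge\nu-1/p)\ge2^{-\nu-1}$ for every $\nu$, which excludes normality.

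Let $g_j^+$ be the number of pluses between the $j$th and the $(j+1)$th minus, $j\ge0$, and define $g_j^-$ symmetrically. Each of these two sequences is i.i.d.\ with the geometric law $\PP(g=l)=2^{-l-1}$, $l\ge0$, and
\begin{equation}\label{digits}
W_q=A^+-A^-,\qquad A^\pm=\sum_{j\ge0}(g_j^\pm+1)q^j .
\end{equation}
Thus $\EE A^\pm=2/p$ and ${\rm Var}\,A^\pm=2/(1-q^2)$. Conditioning on $\varepsilon_1$ gives $\EE A^+A^-=\EE(1+A^+)(1+qA^-)$, whence ${\rm Cov}(A^+,A^-)=-1/p$. The formula for the variance follows.
\end{proof}

The maximum in (\ref{limp}) is attained, so the limit law of $D_n^{(k)}$ is discrete for all $p>0$. For $p=1$ the rv $W_0$ is the signed length of the first run of signs. This is a signed form of the tail-run statistic of Arias-Castro and Wang \cite{aw}.

\section{Singular limit laws of the integral statistic}

\noindent In this section and the next one $0<q<1$, and
$$s(q)=\frac{\ln4}{\ln(1/q)} .$$

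\begin{theorem}\label{sing}
The law of $W_q$ has no atoms and is either singular or absolutely continuous. It is concentrated on a set of Hausdorff dimension at most $s(q)$. It is singular if $q\le1/4$ or if $1/q$ is a Pisot number.
\end{theorem}

\begin{proof}
Condition on all $a_{2m}$, $m\ge0$. The terms of (\ref{W}) with even indices are then fixed, and those with odd indices are independent. If $\varepsilon_{2m+1}\ne\varepsilon_{2m+2}$ and $(a_{2m},b_{2m})=(a,b)$, the term with index $2m+1$ takes the two distinct values $q^b-q^{a+1}$ and $q^{b+1}-q^a$ with equal probabilities. This happens for infinitely many $m$. By L\'evy's theorem on series of independent rv's, the conditional law has no atoms, and hence neither has the law of $W_q$.

Suppose that $\PP(W_q\in A)>0$ for a Borel set $A$ of Lebesgue measure zero. A finite permutation of the signs changes $W_q$ by an element of the countable group $\mathbb Z[q]$. By the Hewitt--Savage law, $W_q$ belongs a.s.\ to the null set $A+\mathbb Z[q]$. This proves the dichotomy.

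The sum of the terms with $i\le m$ takes at most $2^m$ values. For any $\delta\in(0,1/2)$ the rest of the series is a.s.\ at most $q^{(1/2-\delta)m}$ in modulus for all large $m$, by the law of large numbers. So $W_q$ lies a.s.\ in the lower limit of a sequence of sets, the $m$th of which consists of $2^m$ intervals of length $2q^{(1/2-\delta)m}$. This lower limit has dimension at most $s(q)/(1-2\delta)$. Letting $\delta\to0$, we get the bound on the dimension, and singularity for $q<1/4$.

It remains to treat a Pisot number $\beta=1/q$, which covers $q=1/4$. It is well known that $\sum_{l\in\mathbb Z}\|\beta^l\|<\infty$, where $\|\cdot\|$ is the distance to the nearest integer. We claim that
\begin{equation}\label{pisot}
\lim_{n\to\infty}\EE\exp(2\pi i\beta^nW_q)=\prod_{l\in\mathbb Z}\frac1{5-4\cos(2\pi\beta^l)}>0 .
\end{equation}
By (\ref{digits}), $\beta^nW_q=\sum_j(g_j^+-g_j^-)\beta^{n-j}$. The digits are integers with mean one, so deleting the terms with $|j-n|>m$ changes the expectation by at most $4\pi\sum_{|l|>m}\|\beta^l\|$. Also $|\EE e^{ixg_j^\pm}|^2=(5-4\cos x)^{-1}$. It therefore suffices to show that for fixed $m$ the vectors $(g_j^+)_{|j-n|\le m}$ and $(g_j^-)_{|j-n|\le m}$ are asymptotically independent.

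Let $\tau$ and $\tau'$ be the times of the $(n-m)$th minus and of the $(n-m)$th plus. The two vectors are fixed functions of the signs following $\tau$ and $\tau'$ respectively. By approximation in $L^1$, it is enough to consider a bounded function $f$ of the $K$ signs following $\tau$ and a bounded function $f'$ of the $K$ signs following $\tau'$. If $|\tau-\tau'|\le K$, then $|a_i-b_i|\le2K$ at $i=2(n-m)$, and the probability of this tends to zero. The strong Markov property, applied at $\tau'$ and then at $\tau$, gives
$$\EE[ff';\,\tau+K\le\tau']=\EE f'\cdot\EE[f;\,\tau<\tau']+o(1)=\EE f\cdot\EE f'\cdot\PP(\tau<\tau')+o(1).$$
Adding the symmetric relation, we get $\EE ff'\to\EE f\cdot\EE f'$. This proves (\ref{pisot}). By the Riemann--Lebesgue lemma the law is not absolutely continuous, so it is singular.
\end{proof}

\section{Absolute continuity in the typical case}

\noindent We now show that the threshold $1/4$ is exact. We say that a law has dimension $d$ if it is concentrated on a Borel set of Hausdorff dimension $d$ and vanishes on all Borel sets of smaller dimension.

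\begin{theorem}\label{ac}
There is a set $E\subset(0,1)$ of Hausdorff dimension zero such that for $q\notin E$ the law of $W_q$ has dimension $\min\{1,s(q)\}$. If $q\notin E$ and $q>1/4$, this law is absolutely continuous.
\end{theorem}

The set $E$ comes from two lemmas. The first is a standard separation estimate, cf.\ \cite{hoch}. The second is a consequence of (B); for the exchange of quantifiers in its proof cf.\ \cite{ko}.

\begin{lemma}\label{sep}
For all $q$ outside a set $E_1$ of dimension zero the following holds. For each $J$ there is $C$ such that, for all large $n$, every nonzero integer polynomial $P$ of degree less than $n$ with coefficients in $[-J,J]$ satisfies $|P(q)|>e^{-Cn}$.
\end{lemma}

\begin{proof}
Fix $J$ and $0<q_0<q_1<q_2<1$, and let $q\in[q_0,q_1]$. By Jensen's formula, the number of zeros $z$ of $P$ with $0<|z|\le q_2$ is bounded by some $\kappa=\kappa(J,q_2)$. Factorizing $P$, we get $|P(q)|\ge e^{-C'n}\prod|q-z|$, where the product is over these zeros and $e^{-C'}=q_0(q_2-q_1)$. So if $|P(q)|\le e^{-Cn}$ with $C>C'$, then $q$ lies within $e^{-(C-C')n/\kappa}$ of one of at most $\kappa(2J+1)^n$ points. The set of $q$ for which this happens for infinitely many $n$ has dimension at most $\kappa\ln(2J+1)/(C-C')$. It remains to let $C\to\infty$ and to take a countable union over $J,q_0,q_1$.
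\end{proof}

\begin{lemma}\label{decay}
Let $\chi_m$ be i.i.d.\ indicators with mean $3/16$. For every $\lambda\in(0,1)$ outside a set $E_2$ of dimension zero there is a constant $c(\lambda)>0$ such that a.s.
$$\liminf_{|\xi|\to\infty}\ \frac1{\ln|\xi|}\sum_{m\ge0}\chi_m\sin^2(\xi\lambda^m)\ge c(\lambda).$$
\end{lemma}

\begin{proof}
Apply (B) with $\omega=\chi$, $P_0=\delta_0$ and $P_1=\frac13\delta_0+\frac23\delta_2$. Let $E_2$ be the Borel set of those $\lambda$ for which $\PP((\chi,\lambda)\notin{\cal G})>0$. If its dimension were positive, then by Frostman's lemma it would carry a probability measure vanishing on sets of dimension zero. By Fubini's theorem this contradicts (B).

The squared modulus of the characteristic function of $\eta^\chi$ is $\prod_m(1-\frac89\chi_m\sin^2(\xi\lambda^m))$, and $1-\frac89x\ge9^{-x}$ on $[0,1]$. Hence for $\lambda\notin E_2$ the lower limit is a.s.\ positive. It is a.s.\ constant by Kolmogorov's zero-one law.
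\end{proof}

We put $E=E_1\cup\bigcup_{L\ge1}\{q:q^L\in E_2\}$.

Next we regroup the series (\ref{W}) according to the value of $\min(a_i,b_i)$. The times $i$ with $\min(a_i,b_i)=j$ and $a_i\ne b_i$ form a nonempty interval. On it $a_i-b_i$ has a constant sign $\sigma_j$, while $|a_i-b_i|$ runs through consecutive values $\Lambda_j,\dots,\Lambda_j+\gamma_j$. Therefore
\begin{equation}\label{levels}
W_q=\sum_{j\ge0}\sigma_jq^j\sum_{l=0}^{\gamma_j}\big(1-q^{\Lambda_j+l}\big).
\end{equation}
By the strong Markov property the {\it digits} $\gamma_j$ are i.i.d.\ with $\PP(\gamma_j=l)=2^{-l-1}$, and
$$\Lambda_0=1,\qquad\Lambda_{j+1}=\max\{\Lambda_j+\gamma_j-1,\,1\}.$$
The signs can be generated from i.i.d.\ fair signs $\zeta_j$ independent of the digits. Namely, $\sigma_0=\zeta_0$, and $\sigma_{j+1}=\sigma_j$ unless $\Lambda_j+\gamma_j=1$, in which case $\sigma_{j+1}=\zeta_{j+1}$.

The Markov chain $\Lambda_j$ is irreducible. Since $\Lambda_j\ge\sum_{i<j}(\gamma_i-1)$, the central limit theorem shows that it is not positive recurrent. Consequently,
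\begin{equation}\label{null}
\#\{j<n:\Lambda_j<K\}=o(n)\quad\mbox{a.s., for every } K .
\end{equation}
Thus most of the time (\ref{levels}) is close to a power series with independent digits of entropy $H(\gamma_0)=\ln4$. The errors are not small enough to be simply dropped, and they are kept in the proof below.

\begin{proof}[Proof of Theorem \ref{ac}]
Fix $q\notin E$.

{\it Step 1. Blocks.} Take integers $J\ge2$, $L\ge5$, and split the indices $j$ into {\it blocks} $\{mL,\dots,mL+L-1\}$. The first three indices of a block form its {\it head}, and the others form its {\it body}. Let $\chi_m=1$ if the digits in the $m$th head have sum one, and $\chi_m=0$ otherwise. Then $\EE\chi_m=3/16$.

In the bodies let $\rho_j$ be the remainder of $\gamma_j$ modulo $J$. It is independent of the quotient $\lfloor\gamma_j/J\rfloor$, and $H(\rho_j)\to\ln4$ as $J\to\infty$. Put
$$\omega_m=\sum_{i=3}^{L-1}\rho_{mL+i},\qquad Z_m=\sum_{i=3}^{L-1}\rho_{mL+i}\,q^i,\qquad\lambda=q^L,\qquad Y=\sum_{m\ge0}\lambda^mZ_m .$$
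By Lemma \ref{sep}, $Z_m$ determines the remainders in its block, and $\Delta_n>e^{-CLn}$ with probability tending to one. So (A) applies to the conditional law $\eta^\omega$ of $Y$, and the limit in (A) is
$$d=\min\Big\{1,\ \frac{(L-3)H(\rho_3)-H(\omega_0)}{L\ln(1/q)}\Big\}>0 .$$
Since $H(\omega_0)\le\ln(JL)$, we can choose $J$ and $L$ so that $d$ is arbitrarily close to $\min\{1,s(q)\}$. If $q>1/4$, we choose them so that $d=1$. Then we take $c=c(q^L)$ from Lemma \ref{decay} and fix any positive $\delta<\min\{d/3,\,c/27\}$. Put $C_0=J/p$ and $C_1=1+2C_0/p$.

\smallskip
{\it Step 2. Good sections.} Join the blocks into {\it sections} of $N$ blocks, and let $\ell=NL$. For the section with number $t\ge0$ put $Y_t=\sum_j\rho_jq^{j-t\ell}$, summing over its bodies. Let $\mu$ be the conditional law of $Y_t$ given the $N$ sums $\omega_m$ of this section. Call a point $y$ {\it light} if $\mu[y-q^\ell,y+q^\ell]\le q^{\ell(d-\delta)}$. Call the section {\it good} if $Y_t$ is light and the set of light points has $\mu$-measure at least $1/2$. Different sections are good independently and with the same probability.

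As $0\le Y-Y_0\le C_0q^\ell$, for $t=0$ we have
$$\mu[Y_0-q^\ell,Y_0+q^\ell]\le\eta^\omega[Y-(C_0+1)q^\ell,\,Y+(C_0+1)q^\ell].$$
By (A), $\PP(Y_0\mbox{ is light})\to1$ as $N\to\infty$. By Markov's inequality, the probability of being good also tends to one. Fix $N$ so large that it exceeds $1-\delta$ and that $2(C_1+2)\le q^{-\delta\ell}$. Given the sums $\omega_m$ and the fact that the section is good,
\begin{equation}\label{good}
\mbox{$Y_t$ falls into any interval of length $q^\ell$ with probability at most $2q^{\ell(d-\delta)}$.}
\end{equation}
Indeed, only an interval containing a light point can have positive conditional probability.

\smallskip
{\it Step 3. Conditioning.} Choose $K>\ell$ with $\ell q^K/p\le q^\ell$. Call section $t$ {\it free} if $\Lambda_{t\ell}\ge K$. By (\ref{null}), free sections have density one a.s. For all $j$ in a free section we have $\sigma_{j+1}=\sigma_j$ and $\Lambda_{j+1}=\Lambda_j+\gamma_j-1$.

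We divide the randomness into two parts. The {\it open} variables are all $\zeta_j$, $\chi_m$ and $\omega_m$, the quotients in the bodies, the digits in the heads with $\chi_m=0$, and the indicators of good sections. The {\it hidden} variables are the vector of remainders of each section, and the position of the unit in each head with $\chi_m=1$. Given the open variables, all these vectors and positions are independent, and the positions are uniform on three values.

Given the open variables, draw two independent copies of the hidden ones. Build the digits section by section, using the second copy in free sections and the first copy in all others. The choice for a section depends only on the open variables and the preceding sections, so the joint law of $(\gamma_j,\zeta_j)_{j\ge0}$ is preserved.

Let $\cal F$ be generated by the open variables and the first copy. The sum of digits in any head or body is a function of the open variables. By induction on $t$, the following are therefore $\cal F$-measurable: the set of free sections, all terms of (\ref{levels}) in the other sections, and the pairs $(\sigma_j,\Lambda_j)$ at the beginning of every head and every body. Hence, given $\cal F$,
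\begin{equation}\label{UV}
W_q={\rm const}+U+V,\qquad V=\sum_{t\ge0}V_t .
\end{equation}
Here $U$ is the sum of the contributions of the heads with $\chi_m=1$ in free sections. The rv $V_t$ is, up to a constant, the contribution of the bodies of section $t$ if it is free, and $V_t=0$ otherwise. All these contributions are conditionally independent. In a free section $j+\Lambda_j\ge t\ell+K$, so by (\ref{levels}) we may take
$$V_t=\sigma_{t\ell}\,q^{t\ell}(Y_t-R_t),\qquad0\le R_t\le\ell q^K/p\le q^\ell .$$
From now on probabilities are conditional on $\cal F$, and constants in $O(\cdot)$ may depend on the condition.

\smallskip
{\it Step 4. Concentration of $V$.} Let $Q(X;r)=\sup_x\PP(x\le X\le x+r)$. For a free and good section, (\ref{good}) gives
$$Q\big(V_t;C_1q^{(t+1)\ell}\big)\le Q\big(Y_t;(C_1+1)q^\ell\big)\le2(C_1+2)q^{\ell(d-\delta)}\le q^{\ell(d-2\delta)} .$$
Put $V^{(t)}=\sum_{t'\ge t}V_{t'}$, so that $|V^{(t)}|\le C_0q^{t\ell}/p$. If $V^{(t)}$ belongs to a given interval of length $r\le q^{(t+1)\ell}$, then $V_t$ belongs to a certain fixed interval of length $C_1q^{(t+1)\ell}$. Conditioning on $V_t$, we obtain
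$$Q(V^{(t)};r)\le Q\big(V_t;C_1q^{(t+1)\ell}\big)\,Q(V^{(t+1)};r).$$
Almost surely, for all large $n$ at least $(1-\delta)n$ of the first $n$ sections are free and good. Iterating, we get $Q(V;q^{n\ell})\le q^{n\ell(d-2\delta)(1-\delta)}$, and so
\begin{equation}\label{conc}
Q(V;r)=O(r^{d-3\delta}),\qquad r\to0 .
\end{equation}
By (\ref{UV}) the same bound holds for $W_q$. Thus a.e.\ conditional law of $W_q$, and hence its unconditional law, vanishes on Borel sets of dimension less than $d-3\delta$. This number can be made arbitrarily close to $\min\{1,s(q)\}$. Together with Theorem \ref{sing}, this proves the first assertion.

\smallskip
{\it Step 5. Characteristic function of $U$.} Consider a head with $\chi_m=1$ in a free section, and write $j=mL$. If its unit stands in position $e\in\{0,1,2\}$, then by (\ref{levels}) its contribution is
$$x_e={\rm const}+\sigma_j\big(q^{j+e}-e\,p\,q^{j+\Lambda_j}\big).$$
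The part containing $\Lambda_j$ is linear in $e$. It therefore disappears from the second difference:
$$x_0-2x_1+x_2=\sigma_jp^2q^j .$$
Using $\sin^2(y-y')\le2\sin^2y+2\sin^2y'$, we find
$$\Big|\frac13\sum_e\exp(i\xi x_e)\Big|^2=1-\frac49\sum_{e<e'}\sin^2\frac{\xi(x_e-x_{e'})}2\le1-\frac29\sin^2\frac{\xi p^2\lambda^m}2 .$$
Consequently, the characteristic function of $U$ satisfies
$$|\varphi_U(\xi)|^2\le\exp\Big(-\frac29{\sum_m}'\chi_m\sin^2\frac{\xi p^2\lambda^m}2\Big),$$
where the prime restricts the sum to blocks of free sections. This restriction changes the sum by $o(\ln|\xi|)$, because the other blocks have density zero and all $m>\ln|\xi|/\ln(1/\lambda)$ together contribute $O(1)$. By Lemma \ref{decay}, a.s.
\begin{equation}\label{four}
|\varphi_U(\xi)|^2=O(|\xi|^{-c/9}).
\end{equation}

{\it Step 6. Conclusion.} Let $q>1/4$, so that $d=1$. With an independent copy $V'$ of $V$, we get from (\ref{conc}), as $T\to\infty$,
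$$\int|\varphi_V(\xi)|^2e^{-\xi^2/(2T^2)}d\xi=\sqrt{2\pi}\,T\,\EE e^{-T^2(V-V')^2/2}=O\big(T\,Q(V;1/T)\big)=O(T^{3\delta}).$$
In view of (\ref{four}), the integral of $|\varphi_U\varphi_V|^2$ over $T\le|\xi|\le2T$ is $O(T^{3\delta-c/9})$. The exponent is negative, so these bounds are summable over $T=2^n$. By Plancherel's theorem, a.e.\ conditional law of $W_q$ has a square integrable density. A mixture of such laws is absolutely continuous.
\end{proof}

\section{Tests of growing order under location alternatives}

\noindent Suppose now that the observations have the density $f(x-\theta_n)$, where $f$ is symmetric. The effect of a growing order depends strongly on $f$.

\begin{theorem}\label{alt}
Assume (\ref{regime}).

(i) Let $f$ be absolutely continuous with finite Fisher information $I(f)$, and let $\theta_n=h/\sqrt n$. Then (\ref{lim0}) and (\ref{limp}) hold with the same limits as under $H_0$.

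(ii) Let $f$ be uniform on $[-1,1]$, $\theta_n\ge0$ and $\theta_n\sqrt{nk}\to h<\infty$. If $p=0$, then (\ref{lim0}) holds with $B(t)+h$ in place of $B(t)$, so that $\sqrt{nk}\,I_n^{(k+1)}\dto N(2h,4)$. If $p>0$, then (\ref{limp}) holds with the fair signs preceded by an independent Poisson number of pluses with mean $h/\sqrt p$.
\end{theorem}

\begin{proof}
(i) Put $\psi=-f'/f$, and let $\psi_1,\dots,\psi_n$ be its values at the absolute values of the observations taken in decreasing order. Under $H_0$ the log-likelihood ratio equals $hS_n-h^2I(f)/2+o_P(1)$, where $S_n=n^{-1/2}\sum_i\varepsilon_i\psi_i$ is asymptotically $N(0,I(f))$, see \cite[Ch.~7]{vdv}.

Let $m=\lfloor n/\sqrt k\rfloor$. By (\ref{tail}) for $p=0$, and by the domination used for $p>0$, keeping only $i\le m$ in (\ref{repr}) changes the normalized statistics by $o_P(1)$. On the other hand, for every $K$
$$\EE\Big(n^{-1/2}\sum_{i\le m}\varepsilon_i\psi_i\Big)^2\le\frac{mK^2}n+\EE\psi^2(X_1){\bf 1}\{|\psi(X_1)|>K\}.$$
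So keeping only $i>m$ changes $S_n$ by $o_P(1)$. Hence under $H_0$ the statistics and the likelihood ratio are asymptotically independent. The assertion follows from Le Cam's third lemma \cite[Theorem 6.6]{vdv}.

(ii) The number $\nu$ of observations exceeding $1-\theta_n$ is binomial with parameters $n$ and $\theta_n$. These observations are the largest in absolute value. Given $\nu$, the others are independent and uniform on $[-1+\theta_n,1-\theta_n]$. Thus the sequence $\varepsilon_i$ consists of $\nu$ pluses followed by fair signs. If $p=0$, then $\nu\sqrt{k/n}\to h$ in probability. If $p>0$, then $\nu$ is asymptotically Poisson with mean $h/\sqrt p$. It remains to apply the proof of Theorem \ref{lim} conditionally on $\nu$.
\end{proof}

Part (i) confirms, in the limit, the deterioration presumed in \cite{na}. For the normal, logistic and Cauchy laws, an arbitrarily slow growth of $k$ removes all limiting power beyond the level against shifts $h/\sqrt n$.

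For the uniform law a higher order helps. Consider the shift $h/n$. If $k=o(n)$, part (ii) gives the same limits as under $H_0$. If $p>0$, then by (\ref{run}) the limiting power of the integral test tends to one as $h\to\infty$. No test can detect shifts $\theta_n=o(1/n)$, since the total variation distance between the laws of the two samples is at most $n\theta_n/2$.

\section{Discussion}

\noindent The types of the null limit laws are collected in Table 1.

\begin{table}[h]\centering
\caption{Limit law of the integral statistic under $H_0$, when $k\to\infty$ and $k/n\to p$.}
\medskip
\begin{tabular}{|l|c|l|}
\hline
Value of $p$ & Norming factor & Limit law\\
\hline
$p=0$ & $\sqrt{nk}$ & $N(0,4)$\\
$0<p<3/4$, \ $1-p\notin E$ & $n$ & absolutely continuous, not normal\\
$1/(1-p)$ is a Pisot number & $n$ & continuous singular\\
$3/4\le p<1$ & $n$ & continuous singular\\
$p=1$ & $n$ & discrete\\
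\hline
\end{tabular}
\end{table}

Thus one family of distribution-free statistics has limit laws of all three Lebesgue types. For every $p<1$ the limiting df is continuous, so its quantiles give integral tests of the correct asymptotic level, also in the singular cases. For $0<p<1$ they can be simulated from the geometrically convergent series (\ref{W}).

We do not determine the set of singular parameters in $(1/4,1)$ exactly. It has dimension zero and contains all reciprocals of Pisot numbers in this interval. The set $E$ constructed above contains all algebraic numbers in $(0,1)$, and the proof does not exhibit a particular $q$ with an absolutely continuous law. It would be interesting to settle the case $k\sim n/3$, and to study the statistics of \cite{mo}, based on other order statistics, in the same regime.

\end{document}
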